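# Primal-dual path following for linear programming in $\tilde O((nm+m^\omega)L)$ expected arithmetic operations

Claude

*Autonomous unpublished manuscript*

We give a primal-dual path following algorithm for linear programs in standard form with $n$ variables, $m$ linearly independent equations and size $L$. Every iteration halves the penalty parameter within a wide neighborhood of the central path, so $O(L)$ iterations suffice. A randomized version, whose output is always correct, takes $\tilde O(nm+m^\omega)$ expected operations per iteration, where $\omega$ is any admissible exponent of matrix multiplication. A deterministic version takes $O(n^\omega+n^2\log^2 n)$. Operations are counted in exact real arithmetic, with square roots, exponentials and logarithms at unit cost.

*Key words:* Interior-point methods, linear programming, path following, long steps, exponential potential, sketching.

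## 1. Introduction

We study the linear program

$$\text{(P)}\qquad \min\ c^{T}x\quad\text{s.t.}\quad Ax=b,\ x\ge 0,$$

where $A$ is an $m\times n$ matrix of rank $m$, and the data are integers of size $L$ in the sense of [18]. Let $\omega\ge2$ be any number such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. One may take $\omega=2.372$ [9], and any $\omega>9/4$ according to the recent preprint [20]. The symbol $\tilde O$ hides powers of $\log n$. In quoting earlier bounds, we write their logarithmic accuracy factor as $L$.

After the work of Karmarkar [14], Renegar [21], and Kojima, Mizuno and Yoshise [15], Monteiro and Adler [18] proved that one primal-dual Newton step can multiply the penalty parameter by $1-\delta/\sqrt n$, for a constant $\delta>0$, and stay close to the central path. This gives $O(\sqrt nL)$ iterations and $O(n^{1.5}m^2L)$ operations. The second part of their paper [19] obtains $O(n^3L)$ operations.

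Two lines of research have since lowered the operation count. The first concerns nearly square matrices. Cohen, Lee and Song [7] obtained $(n^\omega+n^{2.5-\alpha/2}+n^{2+1/6})n^{o(1)}L$ operations, where $\alpha$ is the dual exponent of matrix multiplication. Van den Brand [2] achieved the same bound deterministically, and the randomized algorithm of [13] replaced $1/6$ by $1/18$. Recently Jiang, Kyng and Zöcklein [12] reached $n^{\omega+o(1)}L$ expected operations for every $\omega$. They reduce the penalty parameter by a constant factor using one $n\times n$ projection matrix and $O(n^2\log^4n)$ further expected operations.

The second line concerns $n\gg m$. Lee and Sidford [16] obtained $\tilde O((\mathrm{nnz}(A)+m^2)\sqrt m\,L)$. For dense matrices, van den Brand, Lee, Sidford and Song [4] obtained $\tilde O((nm+m^3)L)$, which was improved to $\tilde O((nm+m^{2.5})L)$ in [3]. These algorithms are randomized.

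We prove a counterpart of the main theorem of [18] in which the parameter is halved at each iteration. It implies that, in the real arithmetic model of Section 2, problem (P) can be solved exactly

* by a randomized algorithm in $\tilde O((nm+m^\omega)L)$ expected operations, and
* by a deterministic algorithm in $O((n^\omega+n^2\log^2n)L)$ operations.

With $\omega<2.5$, the first bound is at least as good as those of [3] and [12] for every shape of $A$, up to logarithmic factors. It is smaller than both by a power of $m$ whenever $m^{1+a}\le n\le m^{3/2-a}$ for a fixed $a>0$. The cost per bit of accuracy is nearly linear in the number of entries of $A$ once $n\ge m^{\omega-1}$, where [3] needs $n\ge m^{3/2}$.

The second bound removes the randomization from [12] and the extra terms from [2]. With the values $\omega=9/4+o(1)$ and $\alpha\ge1/2$ of [20, 22], its exponent equals that of [2], but it follows any further decrease of $\omega$.

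From [12] we take the plan of making a long step by one matrix inversion followed by a first-order coordinate method. Their method makes $\tilde O(n^2)$ random coordinate steps. Ours recomputes coordinates only $\tilde O(n)$ times, and it needs only an approximation of the normal matrix. Both properties come from Proposition 4.1 and Lemma 4.3.

Several other ingredients are known. Exponential weights with sampled updates come from algorithms for matrix games [5, 10], and feedback of residuals is familiar from augmented Lagrangian methods. Lazy updating goes back to [14]. We detect large changes by sketches over dyadic windows, and make sampling independent of a sketch by rejection, following the approach of [4, 8].

Section 2 fixes the notation and Section 3 states the algorithm. Section 4 proves its convergence and cost. Section 5 treats the starting point and exact termination, and Section 6 comments on the scope of the results.

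## 2. Theoretical background

The dual of (P) is

$$\text{(D)}\qquad \max\ b^Ty\quad\text{s.t.}\quad A^Ty+z=c,\ z\ge0 .$$

Let $W$ be the set of points $w=(x,y,z)$ that are feasible for (P) and (D) with $x,z>0$. Until Section 5 we make the following assumption.

**Assumption 2.1.** $W\neq\emptyset$, $\operatorname{rank}A=m$ and $n\ge2$.

We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean and spectral norms, and $\log$ for the binary logarithm. An *operation* is an exact arithmetic operation or comparison on reals, an evaluation of $\sqrt{\cdot}$, $\exp$ or $\ln$, or, in the randomized algorithm, a uniform draw from $[0,1]$.

We use a wide neighborhood of the central path, of the type introduced in [15]:

$$\mathcal N(\mu)=\{w\in W:\ x_iz_i\ge\mu\ \text{ for all } i,\quad x^Tz\le48n\mu\}.$$

A point satisfying the closeness criterion of [18] with parameter $\mu$ lies in $\mathcal N(\mu/2)$.

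Fix $w\in\mathcal N(\mu)$, and put $D=\operatorname{diag}(\sqrt{x_i/z_i})$, $\bar A=AD$ and $v_i=\sqrt{x_iz_i/\mu}$. Then

$$v\ge e,\qquad \|v\|^2\le48n. \tag{2.1}$$

We represent primal vectors as $\sqrt\mu Dx'$ and dual slacks as $\sqrt\mu D^{-1}z'$. The current point becomes $x'=z'=v$. The equations of (P) and (D) become $x'-v\in\ker\bar A$ and $z'-v\in\operatorname{range}\bar A^T$. These spaces are orthogonal, so every such pair satisfies

$$x'^Tz'=v^Tx'+v^Tz'-\|v\|^2. \tag{2.2}$$

To reach $\mathcal N(\mu/2)$ we need such a pair that is positive and has $x_i'z_i'\ge\frac12$ and $x'^Tz'\le24n$.

Let $\sigma$ be a positive integer. An $s\times n$ matrix $S$ with $s\le n$ is a *$\sigma$-embedding* for $\bar A$ if its columns have $\ell_1$-norm at most $\sigma$ and $\|S\bar A^Ty\|\ge\|\bar A^Ty\|$ for all $y$. The identity is a $1$-embedding.

**Proposition 2.1** (Cohen [6]). *One can draw, in $\tilde O(n)$ operations, a matrix $S$ with $s=O(m\log 2m)$ rows and $O(\log 2m)$ nonzeros per column that has the following property. For any fixed $m\times n$ matrix, $S$ is a $\sigma$-embedding with probability at least $1/2$, where $\sigma=O(\log 2m)$.*

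This is the sparse subspace embedding of [6] with distortion $1/2$, multiplied by $2$. If it has more than $n$ rows, we use the identity instead.

Given an embedding $S$ for $\bar A$, define

$$H=\bar AS^TS\bar A^T,\qquad C=H^{-1}\bar AS^T,\qquad G=\bar A^TC .$$

The randomized algorithm computes the $m\times s$ matrix $C$, but never forms the $n\times s$ matrix $G$.

**Proposition 2.2.** *We have $\|G\|\le1$ and $\bar AS^TG^T=\bar A$.*

**Proof.** Since $H\succeq\bar A\bar A^T\succ0$, we have $GG^T=\bar A^TH^{-1}\bar A\preceq I$. Also $\bar AS^TG^T=HH^{-1}\bar A=\bar A$. □

## 3. The algorithm

An iteration runs a process in an artificial time $t\in[0,T]$. Let $\ell$ be the least positive integer with $\exp\ell\ge30000\,n\sigma\ell$, and set

$$\beta=3\sigma\ell,\quad T=96\beta,\quad Q=48nT,\quad K=384T,\quad h=\frac1{96Q},\quad N=1000QT .$$

Then $T=O(\sigma\log(n\sigma))$ and $2Q\le\exp\ell$.

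**State and candidate.** The process moves two vectors $p\in\mathbb R^n$ and $\eta\in\mathbb R^s$, both initially zero. They determine

$$q=tv+G\eta,\qquad r=G^T(p-tv),\qquad \gamma=v^T(p+q-tv),$$

and the candidate pair

$$x'=\frac{p-S^Tr+\beta v}{t+\beta},\qquad z'=\frac{q+\beta v}{t+\beta}. \tag{3.1}$$

By Proposition 2.2 this pair satisfies the scaled equations. In the original variables it is

$$\hat w=\Big(\sqrt\mu Dx',\ \ y-\frac{\sqrt\mu\,C\eta}{t+\beta},\ \ \sqrt\mu D^{-1}z'\Big). \tag{3.2}$$

Thus $p$ and $q$ accumulate a primal and a dual solution. The vector $r$ measures the infeasibility of $p$, and $\gamma$ measures the duality gap.

**Potential.** Let

$$\Lambda=\{0,1\}\cup\Big\{\frac{4^k}{1+4^k}:\ k\in\mathbb Z,\ |k|\le\lceil\log T\rceil\Big\},\qquad c_\lambda=2\sqrt{\lambda(1-\lambda)}\le1 .$$

We group the coordinates of $(p,q,r)$ into $n+s$ *blocks*. The block $(p_i,q_i)$ has the *exponents*

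$$u_{i\lambda}=c_\lambda t-\lambda p_i-(1-\lambda)q_i,\qquad\lambda\in\Lambda,$$

and the block $r_j$ has the exponents $u_{j\pm}=\pm r_j$. The potential $\Phi$ is the sum of $\exp u$ over all exponents. The inequalities $u_{i\lambda}\le0$ describe a polygonal approximation of the region $p_iq_i\ge t^2$, $p_i,q_i\ge0$, which is why a bound on $\Phi$ will give centrality. Initially

$$\Phi(0)=n|\Lambda|+2s\le nT. \tag{3.3}$$

**Stored weights.** To *refresh* a block is to store the weight $\rho=\exp u$ for each of its exponents. All blocks are refreshed at time $0$, and weights stay constant between refreshes. The *mass* $\phi$ of a block is the sum of its stored weights. Its *age* is the time since its last refresh. Define

$$\bar x_i=\sum_\lambda(1-\lambda)\rho_{i\lambda},\qquad \bar z_i=\sum_\lambda\lambda\rho_{i\lambda},\qquad \xi_j=\rho_{j+}-\rho_{j-},$$

so that the block $(p_i,q_i)$ has mass $\bar x_i+\bar z_i$. Define also the residuals

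$$g=\bar z-v-G\xi,\qquad f=G^T(\bar x-v),\qquad E=\|g\|^2+\|f\|^2 .$$

**Motion.** In the *deterministic version*,

$$\dot p=\bar x+g,\qquad\dot\eta=\xi+f .$$

In the *randomized version*, $\dot p=\bar x$ and $\dot\eta=\xi$. The residual terms are replaced by jumps with the same mean, driven by independent Poisson clocks:

* at rate $K(1+g_i^2)$, add $g_i/(K(1+g_i^2))$ to $p_i$;
* at rate $K(1+f_j^2)$, add $f_j/(K(1+f_j^2))$ to $\eta_j$.

**Refresh rules.** The times $h,2h,\dots,T$ are *ticks*. An *event* is a tick or a jump. Blocks are refreshed only immediately after events. A refresh rule is *admissible* if it depends only on the history so far and, once its refreshes are done, ensures the following.

(R1) After a tick, every block has $(1+\phi)\cdot\text{age}<1/48$.

(R2) After any event, every coordinate of $(p,q,r)$ is within $1/4$ of its value at the last refresh of its block.

The rules we use are given in Lemmas 4.5 and 4.6. The process stops at the first event, at time $\tau$, after whose refreshes one of the following holds: $t=T$, the total mass exceeds $Q$, or $N$ events have occurred.

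**Algorithm 3.1.**

*Step 0:* Take $w^0\in\mathcal N(\mu_0)$ and a tolerance $\varepsilon>0$. Put $k:=0$.

*Step 1:* Stop if the duality gap $(x^k)^Tz^k$ is at most $\varepsilon$.

*Step 2:* Form $\bar A$ and $v$ from $w^k$ and $\mu_k$. Take $S=I$ in the deterministic version, and draw $S$ by Proposition 2.1 in the randomized version. Compute $C$.

*Step 3:* Run the process up to time $\tau$ and form $\hat w$ by (3.2). If $\hat w\notin\mathcal N(\mu_k/2)$, return to Step 2.

*Step 4:* Put $w^{k+1}:=\hat w$, $\mu_{k+1}:=\mu_k/2$ and $k:=k+1$. Return to Step 1.

In the randomized version, an attempt at Steps 2 and 3 is also restarted if it meets an undefined operation or exceeds a budget of $\tilde O(nm+m^\omega)$ operations. The budget is fixed in the proof of Theorem 4.1.

## 4. Convergence results

We first state the main theorem and draw its consequences. The rest of the section proves it.

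**Theorem 4.1.** *Let Assumption 2.1 hold and let $w\in\mathcal N(\mu)$. One iteration of Algorithm 3.1 produces a point $\hat w\in\mathcal N(\mu/2)$. It takes*

(a) *$O(n^\omega+n^2\log^2n)$ operations in the deterministic version;*

(b) *$\tilde O(nm+m^\omega)$ expected operations in the randomized version.*

**Corollary 4.1.** *For $\varepsilon\le48n\mu_0$, Algorithm 3.1 stops within $\lceil\log(48n\mu_0/\varepsilon)\rceil$ iterations.*

**Proof.** By induction $w^k\in\mathcal N(2^{-k}\mu_0)$, so the gap at $w^k$ is at most $48n2^{-k}\mu_0$. □

**Corollary 4.2.** *A problem (P) with integer data, full row rank and known size $L$ can be solved exactly, or found to be infeasible or unbounded, in $\tilde O((nm+m^\omega)L)$ expected operations. The same can be done deterministically in $O((n^\omega+n^2\log^2n)L)$ operations.*

Corollary 4.2 is proved in Section 5.

Through Lemma 4.4 we fix a $\sigma$-embedding $S$ and an admissible refresh rule, and we treat both versions together. Before time $\tau$ the total mass is at most $Q$. Since also $\|v\|\le Q$, we have

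$$\|\bar x\|+\|\bar z\|+\|\xi\|\le Q,\qquad\|g\|\le 2Q,\qquad\|f\|\le2Q. \tag{4.1}$$

In particular, all jump rates are bounded.

**Proposition 4.1.** *Let $F=(g,\ Gf-g,\ f+G^Tg)$. On $[0,\tau]$,*

$$(p,q,r)(t)=\int_0^t\big[(\bar x,\bar z,0)+F\big]\,dt'+M(t), \tag{4.2}$$

*where $M$ is a square integrable martingale that vanishes in the deterministic version. Each coordinate of $M$ has jumps of size at most $1/(2K)$, and its predictable quadratic variation grows at rate at most $1/K$. Moreover, $\|F\|^2\le3E$ and*

$$(v-\bar z,\ v-\bar x,\ \xi)^T\big[(\bar x,\bar z,0)+F\big]-\|v\|^2=-\bar x^T\bar z-E. \tag{4.3}$$

**Proof.** In both versions the mean velocities of $p$ and $\eta$ are $\bar x+g$ and $\xi+f$. Those of $q$ and $r$ are therefore $v+G\xi+Gf=\bar z-g+Gf$ and $f+G^Tg$. This gives (4.2), with $M$ the compensated sum of the jumps.

A jump of $p_i$ has size at most $1/(2K)$, and its square times its rate is $g_i^2/(K(1+g_i^2))\le1/K$. The same holds for $\eta_j$. Distinct clocks almost surely do not ring together, and the rows and columns of $G$ have norm at most $1$. Hence both bounds carry over to the coordinates of $q$ and $r$.

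The cross terms in $\|F\|^2$ cancel, leaving

$$\|F\|^2=2\|g\|^2+\|f\|^2+\|Gf\|^2+\|G^Tg\|^2\le3E.$$

Finally, the inner product in (4.3) is the sum of

$$\begin{aligned}
(v-\bar z)^T(\bar x+g)&=v^T\bar x-\bar x^T\bar z+(v-\bar z)^Tg,\\
(v-\bar x)^T(v+G\xi+Gf)&=\|v\|^2-v^T\bar x-f^T\xi-\|f\|^2,\\
\xi^T(f+G^Tg)&=f^T\xi+(G\xi)^Tg .
\end{aligned}$$

Since $v-\bar z+G\xi=-g$, identity (4.3) follows. □

The refreshes of a block cut $(0,\tau]$ into intervals $(t',t'']$, which we call its *periods*.

**Lemma 4.1.** *A period of length $\Delta$ and mass $\phi$ satisfies $(1+\phi)\Delta\le1/24$. Throughout the period, each exponent of the block is within $1/2$ of its value at the start. Consequently, each stored weight is within a factor $2$ of the current value of $\exp u$, and $\Phi\le2Q$ on $[0,\tau]$.*

**Proof.** Ticks are $h$ apart, so (R1) gives $(1+\phi)\Delta\le1/48+(1+Q)h\le1/24$.

By (4.1), each coordinate of $(p,q,r)$ moves at speed at most $4Q$ between events. By (R2), its displacement at any time in the period is at most $1/4+4Qh+1/(2K)\le1/3$. An exponent therefore changes by at most $1/3+1/24<1/2$. The last assertions follow from $\exp(1/2)<2$. □

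**Lemma 4.2.** *For $t\le\tau$ the pair (3.1) is positive, and*

$$0<(t+\beta)\,x'^Tz'\le\gamma+nT .$$

*If $t=T$, then also $x_i'z_i'\ge1/2$ for all $i$.*

**Proof.** Since $\Phi\le2Q\le\exp\ell$, every exponent is at most $\ell$. Hence $p_i,q_i\ge-\ell$ and $|r_j|\le\ell$, and so $|(S^Tr)_i|\le\sigma\ell$.

Fix $i$ and put $a=(t+\beta)x_i'$ and $a'=(t+\beta)z_i'$. From $v\ge e$ and $\beta=3\sigma\ell$ we get $a\ge p_i+2\ell$ and $a'\ge q_i+2\ell$. Therefore

$$a,a'\ge1,\qquad \lambda a+(1-\lambda)a'\ge c_\lambda t\quad(\lambda\in\Lambda). \tag{4.4}$$

By (2.2), (2.1) and $e^Tv\le\|v\|^2$,

$$(t+\beta)x'^Tz'=\gamma-v^TS^Tr+\beta\|v\|^2\le\gamma+2\beta\|v\|^2\le\gamma+nT .$$

Now let $t=T$. We claim that $aa'\ge\frac89T^2$. This is clear if $aa'\ge T^2$. Otherwise $a,a'\in[1,T^2]$, so some $2^k$ with $|k|\le\lceil\log T\rceil$ is within a factor $\sqrt2$ of $\sqrt{a'/a}$. For the corresponding $\lambda$, (4.4) gives

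$$2T\le2^ka+2^{-k}a'\le\big(\sqrt2+1/\sqrt2\big)\sqrt{aa'},$$

which proves the claim. Hence $x_i'z_i'\ge\frac89(96/97)^2>\frac12$. □

The next lemma is the central estimate. It shows that the negative terms in (4.3) pay for the use of outdated weights.

**Lemma 4.3.** *The three summands of*

$$\Xi=\Phi(\tau)+\big(\gamma(\tau)+nT\big)+\frac12\int_0^\tau E\,dt$$

*are nonnegative, and $\mathbb E\,\Xi\le6nT$.*

**Proof.** Nonnegativity follows from Lemma 4.2.

Suppose that an exponent with stored weight $\rho$ changes by $\Delta u$ over a period. By Lemma 4.1, $\exp u$ then increases by at most $\rho\Delta u+\rho(\Delta u)^2$. Summing over all exponents and periods gives

$$\Phi(\tau)+\gamma(\tau)\le\Phi(0)+\Big(\gamma(\tau)+\sum\rho\,\Delta u\Big)+\sum\rho\,(\Delta u)^2. \tag{4.5}$$

*First-order terms.* By the definitions of $\bar x,\bar z,\xi$ and $\gamma$, the expression in parentheses equals

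$$\int_0^\tau\Big(\sum_{i,\lambda}c_\lambda\rho_{i\lambda}-\|v\|^2\Big)dt+\int_0^\tau(v-\bar z,\ v-\bar x,\ \xi)^T\,d(p,q,r).$$

At a jump, the integrand uses the weights stored before that jump. It is thus predictable and bounded, so its integral against $M$ has mean zero. By the Cauchy–Schwarz inequality,

$$\sum_\lambda c_\lambda\rho_{i\lambda}\le2\sqrt{\bar x_i\bar z_i}\le2+\tfrac12\bar x_i\bar z_i .$$

With (4.2) and (4.3) we obtain

$$\mathbb E\Big(\gamma(\tau)+\sum\rho\,\Delta u\Big)\le\mathbb E\int_0^\tau\big(2n-\tfrac12\bar x^T\bar z-E\big)dt. \tag{4.6}$$

*Second-order terms.* Take a period of the block $(p_i,q_i)$, with length $\Delta$ and mass $\phi$. Let $F_*$ and $\Delta M_*$ be the parts of $F$ and of the increment of $M$ that belong to this block. With $\theta=(\lambda,1-\lambda)^T$ and integrals taken over the period,

$$\Delta u_{i\lambda}=c_\lambda\Delta-(\lambda\bar x_i+(1-\lambda)\bar z_i)\Delta-\int\theta^TF_*\,dt-\theta^T\Delta M_* .$$

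Convexity of the square gives

$$\sum_\lambda\rho_{i\lambda}(\lambda\bar x_i+(1-\lambda)\bar z_i)^2\le\bar z_i\bar x_i^2+\bar x_i\bar z_i^2=\phi\,\bar x_i\bar z_i .$$

Using $\|\theta\|\le1$, the Cauchy–Schwarz inequality and $\phi\Delta\le1/24$, we find

$$\begin{aligned}
\sum_\lambda\rho_{i\lambda}(\Delta u_{i\lambda})^2
&\le4\phi\Delta\int\big(1+\bar x_i\bar z_i+\|F_*\|^2\big)dt+4\phi\|\Delta M_*\|^2\\
&\le\frac16\int\big(1+\bar x_i\bar z_i+\|F_*\|^2\big)dt+4\phi\|\Delta M_*\|^2 .
\end{aligned}$$

For a block $r_j$ the same bound holds without the terms $1+\bar x_i\bar z_i$.

The endpoints of the $k$th period of a block are bounded stopping times, if we set both equal to $\tau$ when there is no such period. The mass $\phi$ is known at the left endpoint, and a block has at most two coordinates. Optional stopping therefore gives $\mathbb E[\phi\|\Delta M_*\|^2]\le(2/K)\,\mathbb E[\phi\Delta]$. The sum of $\phi\Delta$ over all periods of all blocks is at most $QT$. Since $\|F\|^2\le3E$ and $8QT/K=nT$,

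$$\mathbb E\sum\rho\,(\Delta u)^2\le\mathbb E\int_0^\tau\big(\tfrac16n+\tfrac16\bar x^T\bar z+\tfrac12E\big)dt+nT. \tag{4.7}$$

Substitute (3.3), (4.6) and (4.7) into (4.5), and use $\bar x^T\bar z\ge0$. This yields $\mathbb E[\Xi-nT]\le nT+3nT+nT$. □

**Lemma 4.4.** *In the deterministic version, $\hat w\in\mathcal N(\mu/2)$. In the randomized version this holds with probability at least $1/2$.*

**Proof.** Lemma 4.3 gives

$$\mathbb E\int_0^\tau E\,dt\le12nT. \tag{4.8}$$

There are at most $96QT$ ticks. The expected number of jumps is

$$K\,\mathbb E\int_0^\tau(n+s+E)\,dt\le14KnT=112QT.$$

By Markov's inequality, the number of events reaches $N$ with probability less than $1/4$, and $\Xi>24nT$ with probability at most $1/4$. In the deterministic version neither can happen.

Suppose that neither happens. By Lemma 4.1 the final total mass is at most $2\Phi(\tau)\le48nT=Q$. So the process stopped because $\tau=T$. Lemma 4.2 now gives $x_i'z_i'\ge1/2$ and $x'^Tz'\le\Xi/T\le24n$. □

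It remains to implement the process. Both implementations use the *age rule*: at each tick, refresh every block with $(1+\phi)\cdot\text{age}\ge1/48$. This ensures (R1). The sum of $(1+\phi)\Delta$ over all periods is at most $(2n+Q)T$, so the age rule causes $O(nT^2)$ refreshes.

**Lemma 4.5.** *With $S=I$ and $G$ given explicitly, the deterministic process can be run with an admissible rule in $O(n^2\log^2n)$ operations.*

**Proof.** Besides the age rule, refresh at each tick every block that violates (R2). Each such refresh accounts for at least $1/4$ of the total variation of some coordinate. By (4.2) and (4.8), the total variation of all coordinates is at most

$$\int_0^\tau(Q+\|F\|_1)\,dt\le\int_0^\tau(Q+3n+3E)\,dt=O(nT^2).$$

Since $\sigma=1$, there are $O(nT^2)=O(n\log^2n)$ ticks and refreshes in all.

Here $G$ is the orthogonal projection onto the range of $\bar A^T$. We keep $G\bar x$, $G\bar z$, $G\xi$ and $Gv$, at a cost of $O(n)$ per refresh. They give $g$, $f$, $Gf=f$ and $G^Tg=G\bar z-Gv-G\xi$ in $O(n)$ operations. Advancing $p,\eta,q,r$ to the next tick and testing all blocks therefore costs $O(n)$. □

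**Lemma 4.6.** *Let $S$ be a $\sigma$-embedding with $\sigma=O(\log n)$, and let $C$ be given. There is an admissible rule for which the randomized process can be simulated as follows. The simulation takes $\tilde O(nm)$ operations, and it can be coupled with the process so that, with probability at least $4/5$, it returns the same $\hat w$.*

**Proof.** Here $T,K=\tilde O(1)$ and $Q,N=\tilde O(n)$.

*The rule.* Let $t_k$ be the time of event $k$, with $t_0=0$, and let $\delta=1/(8(1+\log N))$. A *window of level $l\ge0$* is an interval $(t_{k-2^l},t_k]$, where $2^l$ divides $k\ge1$. Besides applying the age rule, we refresh after event $k$

1. the block of $p_i$, if $p_i$ has just jumped;
2. every block whose coordinate $q_i$ or $r_j$ has changed by at least $\delta$ in absolute value over a window ending at $t_k$.

By the first item, after the refreshes $p_i$ differs from its last refreshed value by $\bar x_i\cdot\text{age}$, and the age rule keeps this at most $1/24$. The interval from the last refresh of a block to the current event is a disjoint union of at most $2(1+\log N)$ windows. None of them triggered a refresh of that block, so its coordinate $q_i$ or $r_j$ has changed by at most $1/4$. Thus (R2) holds.

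This rule defines the process without reference to the data structures below.

*Bookkeeping.* We maintain the four $m$-vectors in brackets in

$$\begin{aligned}
q&=tv+\bar A^T[C\eta], & g&=\bar z-v-\bar A^T[C\xi],\\
r&=C^T[\bar A(p-tv)], & f&=C^T[\bar A(\bar x-v)].
\end{aligned} \tag{4.9}$$

Between events, the two on the right are constant and are the derivatives of the two on the left. A jump or a refresh changes one of the four by a multiple of a column of $\bar A$ or $C$. So each event and each refresh costs $O(m)$ here. We save the two vectors on the left at every event.

Any single coordinate of $q,r,g,f$ is then available in $O(m)$ operations. The coordinate $p_i$ is computed from its last refreshed value and its slope $\bar x_i$. We keep a running total of the masses, and a priority queue of deadlines for the age rule. The total cost is $O(nm)$ at the start and at the end, plus $\tilde O(m)$ per event and per refresh.

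*Norm estimates.* Build a balanced binary tree of depth $d=\lceil\log n\rceil$ whose nodes are intervals $I\subseteq\{1,\dots,n\}$ and whose leaves are singletons. Let $\Omega$ be a $\kappa\times n$ matrix with independent uniform entries $\pm\kappa^{-1/2}$. At node $I$ store $\Omega_I\bar A_I^T$, $\Omega_Iv_I$ and $\Omega_I\bar z_I$, where the subscript selects columns or entries. Build a second tree on $\{1,\dots,s\}$ that stores $\Omega_IC_I^T$.

The data of a node are the sum of those of its children. Construction therefore costs $O(\kappa nm)$, and changing one $\bar z_i$ costs $O(\kappa d)$.

The *query vectors* are the values of $g$ and $f$ at time $0$ and after each event, and the increments of $q$ and $r$ over the windows. There are $O(N)$ of them. For a current query vector $a$ and any node $I$, formulas (4.9) give $\nu_I=\|\Omega_Ia_I\|^2$ in $O(\kappa m)$ operations.

Put $\zeta=1/(4(d+1))$, and call $a$ *well estimated* if

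$$(1-\zeta)\|a_I\|^2\le\nu_I\le(1+\zeta)\|a_I\|^2\quad\text{for every node } I .$$

For fixed $a$ and $I$, these inequalities fail with probability at most $2\exp(-\kappa\zeta^2/12)$ [1]. We can thus choose $\kappa=O(\log^3n)$ so that, along a path independent of $\Omega$, all query vectors are well estimated with probability at least $9/10$.

In the next two parts we count operations only up to the first query vector that is not well estimated.

*Finding large increments.* Let $a$ be the increment of $q$ or $r$ over a window. Starting at the root, open each node with $\nu_I\ge\delta^2/2$ and inspect its children. At each leaf reached, compute $a_i$ exactly and compare $|a_i|$ with $\delta$. This finds exactly the coordinates required by the rule. Every opened node has $\|a_I\|\ge\delta/2$.

By (4.2), $a=a^1+a^2$, where $a^2$ is the relevant part of $\int F\,dt+\Delta M$, and $a^1$ is $\int\bar z\,dt$ for $q$ and zero for $r$. An opened node has $\|a^1_I\|_1\ge\delta/4$ or $\|a^2_I\|\ge\delta/4$. Nodes of equal depth are disjoint, so at most

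$$(d+1)\big(4\|a^1\|_1/\delta+16\|a^2\|^2/\delta^2\big)$$

nodes are opened.

The windows of one level are disjoint and have length at most $T$. Their endpoints, truncated at $\tau$, are stopping times. Summing over these windows and over both $q$ and $r$, we get $\sum\|a^1\|_1\le QT$ and, by (4.8),

$$\mathbb E\sum\|a^2\|^2\le2T\,\mathbb E\int_0^\tau\|F\|^2dt+\frac{2(n+s)T}{K}=O(nT^2).$$

There are $O(\log N)$ levels and $O(N)$ windows. In expectation, the searches therefore inspect $\tilde O(n)$ nodes and cause $\tilde O(n)$ refreshes.

*Generating the jumps.* We describe the clocks of $p$. Those of $\eta$ are treated in the same way, using $f$ and the second tree. Split the rate of clock $i$ as $K+Kg_i^2$. The first parts are realized by one clock of rate $Kn$ and a uniformly chosen index.

For the second parts, take the estimates $\nu_I$ for $a=g$ and make *proposals* at rate $2K\nu_{\rm root}$. A proposal descends from the root, choosing each child with probability proportional to its estimate. The probability $\pi_i$ of reaching leaf $i$ is computed during the descent. Since $(1-\zeta)/(1+\zeta)\ge1-2\zeta$,

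$$2\nu_{\rm root}\pi_i\ge2(1-2\zeta)^{d+1}g_i^2\ge g_i^2 .$$

Compute $g_i$ exactly, and accept the proposal with probability $g_i^2/(2\nu_{\rm root}\pi_i)$. Accepted proposals for $i$ then occur at rate exactly $Kg_i^2$, which does not depend on $\Omega$. A rejected proposal is not an event.

All rates are constant between events, so the clocks are simulated by exponential waiting times, redrawn after each event. Proposals for $p$ and $\eta$ together have rate at most $3KE$. By (4.8) their expected number is $\tilde O(n)$, and each costs $\tilde O(m)$.

*Independence from $\Omega$.* Fix any $\Omega$. Until a query vector fails to be well estimated, the simulation has exactly the jump rates and the refreshes of the process. We may therefore couple it with a copy of the process that is independent of $\Omega$, so that the two agree up to that moment. By the choice of $\kappa$, such a moment occurs with probability at most $1/10$.

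We have shown that the expected cost up to that moment, or up to $\tau$ if it does not occur, is $\tilde O(nm)$. Abort the simulation when its cost exceeds ten times this bound. By Markov's inequality, this adds at most $1/10$ to the probability of disagreement. □

**Proof of Theorem 4.1.** The test in Step 3 costs $O(nm)$ operations and guarantees that an accepted point lies in $\mathcal N(\mu/2)$.

In the deterministic version, $C$ and $G$ cost $O(n^\omega)$ operations. The first attempt succeeds by Lemma 4.4, and Lemma 4.5 bounds the remaining cost. This proves (a).

In the randomized version, $\bar AS^T$ costs $\tilde O(nm)$ operations because $S$ is sparse. The matrices $H$, $H^{-1}$ and $C$ cost $\tilde O(m^\omega)$ because $s=\tilde O(m)$. We take as the budget of an attempt the sum of these bounds, the bound of Lemma 4.6 and the cost of the test.

With probability at least $1/2$, the matrix $S$ is an embedding. In that case Lemmas 4.4 and 4.6 show that the attempt succeeds with probability at least $1/2-1/5$. Attempts are independent, so their expected number is at most $20/3$. This proves (b). □

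## 5. Initialization and termination of the algorithm

We now drop the requirement $W\ne\emptyset$. Recall from [18] that $2^L$ bounds $m+n$, the entries of $b$ and $c$, and all subdeterminants of $A$ in absolute value.

We use the augmented problem of [18, Section 5], whose properties are proved in [19, Section 6]. It has $m+1$ independent equations, $n+2$ variables and size $O(L)$. It comes with an explicit point on its central path, with parameter $\mu_0=2^{O(L)}$. An optimal primal-dual pair for it either yields an optimal pair for the original problem or shows that none exists. In the latter case, a second run with $c=0$ distinguishes infeasibility from unboundedness.

The starting point lies in $\mathcal N(\mu_0)$. The rounding procedure quoted in [18] costs $O(m^2n)$ operations, which may exceed our bound. We use instead a variant of Ye's projection onto the optimal face [23].

**Proposition 5.1.** *There is an absolute constant $c_0$ with the following property. Let (P) have integer data of size $L$ and satisfy Assumption 2.1, and let $w\in\mathcal N(\mu)$ with $\mu\le2^{-c_0L}$. Then an optimal primal-dual pair can be computed from $w$ in $O(n^\omega)$ operations deterministically, or in $\tilde O(nm+m^\omega)$ expected operations.*

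**Proof.** Let $B$ be the set of indices $i$ such that $x_i^*>0$ for some optimal $x^*$. By strict complementarity, its complement $B'$ is the corresponding set for the dual slacks.

Both optimal faces are bounded under Assumption 2.1. By Cramer's rule, each $i\in B$ therefore has an optimal vertex with $x_i^*\ge2^{-L}$. Each $i\in B'$ likewise has a dual optimal vertex with $z_i^*\ge2^{-L}$. Every optimal pair satisfies $z^Tx^*+x^Tz^*=x^Tz\le48n\mu$. Together with $x_iz_i\ge\mu$, this gives

$$z_i\le48n2^L\mu,\qquad x_i\ge\frac{2^{-L}}{48n}\qquad(i\in B). \tag{5.1}$$

The same bounds hold on $B'$ with $x$ and $z$ exchanged. For large $c_0$ it follows that $B=\{i:x_i>z_i\}$.

Let $S$ be an embedding for $A_B$, either the identity or the matrix of Proposition 2.1, and put $R=A_BS^T$. Then $RR^T\succeq A_BA_B^T$, and $R$ and $A_B$ have the same range. Writing $^+$ for the pseudoinverse, we get

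$$\|R^+\|\le\|A_B^+\|\le m2^L,$$

where the last step is Cramer's rule for a maximal nonsingular submatrix of $A_B$. Put

$$\Delta x=S^TR^+A_{B'}x_{B'},\qquad\Delta y=(R^T)^+Sz_B .$$

The vector $A_{B'}x_{B'}=A_B(x_B^*-x_B)$ lies in the range of $R$, so $A_B(x_B+\Delta x)=b$. Also $z_B=A_B^T(y^*-y)$, so $Sz_B$ lies in the range of $R^T$ and $SA_B^T\Delta y=Sz_B$. Since $S$ is injective on the range of $A_B^T$, we conclude that $A_B^T\Delta y=z_B$.

Both $\Delta x$ and $A^T\Delta y$ have norm at most $2^{O(L)}\mu$. By (5.1) and its counterpart on $B'$, the vectors $(x_B+\Delta x,\,0)$ and $(y+\Delta y,\ z-A^T\Delta y)$ are feasible when $c_0$ is large. They are complementary, hence optimal.

The matrix $R^+$ is obtained from a rank factorization of $R$ in $O(\max(m,s)^\omega)$ operations [11]. With $S=I$ this gives the deterministic bound. With a random $S$, we check optimality in $O(nm)$ operations and repeat on failure. At most two trials are needed on average. □

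**Proof of Corollary 4.2.** Apply Algorithm 3.1 to the augmented problem. After $O(L)$ iterations, the parameter is small enough for Proposition 5.1 to apply to that problem. Theorem 4.1 bounds the cost of each iteration, and at most two runs are needed. □

## 6. Remarks

An iteration of Algorithm 3.1 is not a single Newton step. It consists of a matrix inversion and $\tilde O(n)$ inexpensive sequential events. The gain over [18] and later work should therefore be read in total operations, and we make no claim about parallel depth. The constants were chosen for ease of verification.

The bounds count operations on exact real numbers, and we have not analyzed the precision required. We have also treated only the standard form, whereas the algorithm of [3] handles upper bounds on the variables without increasing $m$.

The term $nm$ arises even for sparse $A$, because each event updates dense vectors of length $m$ and each tree node stores a dense sketch. Whether it can be replaced by the number of nonzeros of $A$ is left open.
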